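# Certificate-Guided Pruning Without Peeling: A Short Proof of Shrinkage and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main result of Shihab, Akter and Sharma (2026) on Certificate-Guided Pruning (CGP). It asserts that, under a margin condition of dimension $\alpha$, the set of potential maximizers shrinks in volume and $\tilde O(L^d\varepsilon^{-(2+\alpha)}\log(1/\delta))$ noisy evaluations yield an $\varepsilon$-optimal point. We give a short proof that uses no dyadic layers, trees or packing numbers. One inequality shows that every proposed query either certifies the current answer or lies far from all earlier queries, and one telescoping sum counts the queries of the second kind. The result is false for the pseudocode as printed, whose score and sampling schedule each need a repair. For the repaired algorithm we prove both bounds in full, under the original assumptions and without knowledge of $\varepsilon$ or $\alpha$.

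## 1 Introduction

Maximizing an unknown function from noisy evaluations is a basic task in model tuning and simulation. When evaluations are costly, one wants to use few of them and to know which parts of the domain have been ruled out.

Lipschitz continuity serves both aims. Each confidence interval gives a cone lying above the function, and a point can be discarded once a cone falls below the best lower confidence bound there. Shihab, Akter and Sharma (2026), henceforth SAS, build CGP around the *active set* of surviving points. Their main result is a bound on its volume (their Theorem 4.6) together with the resulting sample complexity (their Theorem 4.8).

The difficulty lies in the sample complexity. The argument in SAS counts a cover of the active set after that set has already shrunk. It never uses the query rule, and so does not bound the cost of reaching that state. Complete proofs of this rate exist for related algorithms. Those we know split the problem into dyadic scales, bound a packing or covering number at each scale, and sum. Under a volume condition they also need a conversion between these numbers and volumes. Table 1 lists the steps we remove.

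**Table 1.** Ingredients used to obtain the rate from a volume condition. References are in Section 5.

| Ingredient | Zooming | Trees or phases | Piyavskii–Shubert | Here |
|---|:-:|:-:|:-:|:-:|
| Hierarchy of cells or nets | – | ✓ | – | – |
| Sample counts tracked per point or level | ✓ | ✓ | – | – |
| Splitting into dyadic scales | ✓ | ✓ | ✓ | – |
| Packing or covering numbers | ✓ | ✓ | ✓ | – |

We make three contributions. First, we repair CGP so that all sampled points share one confidence radius (Section 3). Second, we derive the rate from one inequality for the score and one telescoping sum (Lemmas 4.4 and 4.5). Third, we show that neither the printed score nor the printed schedule can be kept (Proposition 4.8). The rate itself is not new, and our sample complexity theorem concerns the repaired algorithm.

## 2 Problem Formulation

Let $\mathcal X=[0,1]^d$ carry the Euclidean norm, so that its diameter is $D=\sqrt d$. The objective $f:\mathcal X\to[0,1]$ has maximum $f^*=f(x^*)$ and gap $\Delta(x)=f^*-f(x)$. We use the three assumptions of SAS.

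**Assumption 2.1 (Lipschitz continuity).** For a known $L>0$, we have $|f(x)-f(y)|\le L\|x-y\|$ on $\mathcal X$.

**Assumption 2.2 (Sub-Gaussian noise).** The $s$-th evaluation, made at $x$, returns $f(x)+\xi_s$. For a known $\sigma>0$ and all real $\lambda$, we have $\mathbb E[e^{\lambda\xi_s}\mid\text{past}]\le e^{\lambda^2\sigma^2/2}$. This includes independent sub-Gaussian noise.

**Assumption 2.3 (Margin).** For some $C>0$ and $\alpha\in[0,d]$, we have $\mathrm{Vol}\{\Delta\le u\}\le Cu^{d-\alpha}$ whenever $u>0$.

The budget $T$ counts all evaluations, including replications. The simple regret of an output $\hat x$ is $\Delta(\hat x)$, and $\delta\in(0,1)$ is the permitted failure probability. The notation $\tilde O$ hides constants depending on $d,C,\sigma$ and logarithms of $L$ and $1/\varepsilon$.

## 3 Algorithm: Certificate-Guided Pruning, Repaired

We call the distinct query points $x_1,\dots,x_N$ *sites*. Site $x_i$ has empirical mean $\hat\mu_i$ and confidence radius $r_i>0$. The envelope, lower certificate and active set are those of SAS:
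$$
U(x)=\min_i\{\hat\mu_i+r_i+L\|x-x_i\|\},\qquad \ell=\max_i(\hat\mu_i-r_i),\qquad A=\{x\in\mathcal X:U(x)\ge\ell\}.
$$
We also keep their coverage term and target radius:
$$
h(x)=\min_i\|x-x_i\|,\qquad \beta_t=\sigma\sqrt{2\Lambda/t},\qquad \Lambda=\log(2T^2/\delta).
$$

> **Algorithm 1 (Repaired CGP).** Input: $L,\sigma,T,\delta$. Start with any one site $x_1$.
>
> For rounds $t=1,2,\dots$:
> 1. Observe every site once, so that each has $t$ observations. Use the radius $r_i=\beta_t$ throughout the round.
> 2. From the current data, compute a proposal $z\in\arg\max_{x\in A}\,[U(x)+Lh(x)]$.
> 3. If $Lh(z)>\beta_t$, *accept*: make $z$ a site, observe it $t$ times, and return to step 2.
> 4. Otherwise *reject*: record $A_t=A$ and a site $\hat x_t$ of largest empirical mean, and end the round.
>
> Stop when evaluation $T+1$ is requested or $A$ is empty. Output the last record $(\hat x,\hat A)$, or $(x_1,\mathcal X)$ if there is none.

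Ties are broken arbitrarily. As in SAS, the score is maximized exactly.

**Score.** SAS maximize $U-Lh$ and intend the second term to promote coverage. But $U$ is $L$-Lipschitz, so under that score no point beats its nearest site. We reverse the sign.

**Replication strategy.** SAS make one query per round and replicate only the sites in $A$. We let step 3 decide how many sites a round opens, and we replicate all of them. The cost of $t$ rounds is then exactly $t$ times the number of sites.

## 4 Theoretical Analysis

We first bound the active set, then analyze the two outcomes of a proposal, and finally count the sites. Appendix A contains the complete proofs, which use no result of SAS. Call the data *valid* if $|\hat\mu_i-f(x_i)|\le r_i$ for every site.

**Lemma 4.1 (Good event).** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the data are valid at every execution of step 2.*

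The shrinkage bound holds however the data were collected.

**Theorem 4.2 (Containment and shrinkage).** *For valid data, $f\le U$ and $x^*\in A$. Moreover, let $S$ be any nonempty set of sites, and put*
$$
\beta=\max_{x_i\in S}r_i,\qquad \eta=\sup_{x\in A}\min_{x_i\in S}\|x-x_i\|,\qquad \gamma=f^*-\ell .
$$
*Then $\Delta\le2(\beta+L\eta)+\gamma$ on $A$, and*
$$
\mathrm{Vol}(A)\le C\bigl(2(\beta+L\eta)+\gamma\bigr)^{d-\alpha}. \tag{1}
$$

*Proof sketch.* Bound $U(x)$ by the cone of the nearest site in $S$. This is the argument of SAS in compressed form.

**Remark 4.3 (Choice of $S$).** In Algorithm 1 all radii equal $\beta_t$, so taking $S$ to be all sites gives exactly the inequality of SAS. With unequal radii, as in their pseudocode, take the sites that are nearest to some point of $A$. This leaves their $\eta$ unchanged, and it is the meaning of "active site" that their proof requires.

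**Lemma 4.4 (Certify or separate).** *On $\mathcal E$, the following hold in round $t$.*

*(a) If the round ends with a rejection, then $\Delta(\hat x_t)\le4\beta_t$ and $x^*\in A_t\subseteq\{\Delta\le14\beta_t\}$.*

*(b) At every moment, the sites satisfy the following with $\beta=\beta_t$:*
$$
L\|x_i-x_j\|\ge\max\{\beta,\ \Delta(x_i)/5\}\qquad\text{for all } i\ne j. \tag{2}
$$

*Proof sketch.* The winning score is at least $f^*$, and at most $\hat\mu_i+\beta_t+2L\|z-x_i\|$ for every $i$. A rejection lets us absorb the distance into $\beta_t$. An acceptance lets us absorb $\beta_t$ into the distance.

The next lemma replaces the usual decomposition into scales.

**Lemma 4.5 (Site count).** *If $0<\beta\le LD$ and $x_1,\dots,x_N\in\mathcal X$ satisfy (2), then*
$$
N\le N(\beta):=1+dC(12LD)^d\,\beta^{-\alpha}\log(2LD/\beta).
$$

*Proof sketch.* By (2), the points carry disjoint cubes. List these from smallest to largest. By the margin condition, each cube makes up a fraction at least of order $\beta^\alpha/L^d$ of the volume listed so far. That volume therefore grows geometrically, and it cannot exceed $1$.

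Multiplying the number of sites by the number of rounds gives the rate.

**Theorem 4.6 (Sample complexity).** *Let $0<\varepsilon\le\min\{\sigma,LD\}$ and $B=450\,\sigma^2\varepsilon^{-2}N(\varepsilon/15)$. Suppose that*
$$
T\ \ge\ 2B\log(32B^2/\delta)\ =\ \tilde O\bigl(L^d\varepsilon^{-(2+\alpha)}\log(1/\delta)\bigr).
$$
*Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$
\Delta(\hat x)\le\varepsilon,\qquad x^*\in\hat A\subseteq\{\Delta\le\varepsilon\},\qquad \mathrm{Vol}(\hat A)\le C\varepsilon^{d-\alpha}.
$$

**Remark 4.7 (Range of $\varepsilon$).** The restriction on $\varepsilon$ loses nothing. If $\varepsilon\ge\min\{1,LD\}$, every point is $\varepsilon$-optimal. Also, $\sigma$ is only an upper bound on the noise level, so it may be replaced by $\max\{\sigma,1\}$.

Finally, we show that the repairs are needed. *Printed CGP* means Algorithm 1 of SAS, which is recalled in Appendix B. The results above do not depend on this proposition.

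**Proposition 4.8 (Failure of the printed rules).** *Run printed CGP with $\sigma=1$.*

*(a) For every tie-breaking rule and every $L\ge16\lceil(128\Lambda)^2\rceil$, some instance with $d=\alpha=C=1$ gives regret at least $1/2$ with probability at least $1/8$.*

*(b) Replace the score by any other. For every positive integer $m$ with $m^d\ge4+4\sqrt T$, some instance with $L=C=1$ and $\alpha=d$ gives regret $1/(2m)$ with probability at least $1/2$.*

*(c) If $\beta$ is taken over the sites in $A$ while $\eta$ is measured to all sites, then (1) can fail on a run whose data are always valid.*

Fix $\delta<1/8$. By (a), no budget polynomial in $L$ suffices with the printed score, whereas the claimed budget is $\tilde O(L)$. By (b), the printed schedule needs $T=\Omega(\varepsilon^{-2d})$ whatever the score, which exceeds the claimed rate when $d\ge3$.

## 5 Related Work

The closest analyses concern the algorithm of Piyavskii (1972) and Shubert (1972), which maximizes the Lipschitz envelope. Bouttier et al. (2020) show that its queries are separated in proportion to their gaps and to the accuracy not yet certified, and they allow perturbed evaluations. Lemma 4.4 adapts their idea to the CGP score. They then count queries by peeling the domain into dyadic layers, and Bachoc et al. (2021) convert the resulting sum of packing numbers into an integral. Ozaki and Liu (2026) place disjoint cubes of gap-proportional size around the queries and apply Hölder's inequality to bound worst-case cumulative regret. Lemma 4.5 uses cubes of the same kind. The step we have not found in this literature is to sort them and apply the margin condition to every initial segment. The inequality that finishes the count is the classical one behind the Abel–Dini theorem on series. Equal replication, with a count fixed in advance, appears in Gokcesu and Gokcesu (2024).

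In the wider bandit literature, rates governed by a near-optimality or zooming dimension go back to Kleinberg et al. (2008) and Bubeck et al. (2011). Our acceptance test is a form of the zooming rule, which opens an arm only outside the current confidence balls. Wang et al. (2018) study noisy optimization under volume conditions on level sets. Finer instance-dependent bounds than ours are obtained with trees by de Montbrun and Gerchinovitz (2024) and Zhao (2026), and, for cumulative regret, with phased elimination by Potfer and Perchet (2026).

## 6 Conclusion

Once the score rewards coverage and all sites share a radius, the analysis of CGP is short. A rejected proposal gives a certificate, and accepted proposals are few because the total volume of their cubes grows geometrically.

**Limitations.** For $\alpha>0$ our site count has one more logarithm than a layered count, which the $\tilde O$ in the theorem absorbs. Constants are not optimized. We do not treat the lower bound of SAS or their adaptive, trust-region and hybrid extensions.

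## Impact Statement

This work is theoretical. Implementations that rely on the CGP rate should take account of the two repairs in Section 3.

## References

- Bachoc, F., Cesari, T., and Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.
- Bouttier, C., Cesari, T., Ducoffe, M., and Gerchinovitz, S. (2020). Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390.
- Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. (2011). X-armed bandits. *Journal of Machine Learning Research* 12.
- de Montbrun, É., and Gerchinovitz, S. (2024). Certified multi-fidelity zeroth-order optimization. *SIAM/ASA Journal on Uncertainty Quantification* 12(4).
- Gokcesu, K., and Gokcesu, H. (2024). Cumulative regret analysis of the Piyavskii–Shubert algorithm and its variants for global optimization. *AAAI*.
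- Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. *STOC*.
- Ozaki, Y., and Liu, C. (2026). Cumulative regret analysis of the Piyavskii–Shubert algorithm in Lipschitz bandits. arXiv:2611.40477.
- Piyavskii, S. A. (1972). An algorithm for finding the absolute extremum of a function. *USSR Computational Mathematics and Mathematical Physics* 12(4).
- Potfer, M., and Perchet, V. (2026). Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.
- Shihab, I. F., Akter, S., and Sharma, A. (2026). Certificate-guided pruning for stochastic Lipschitz optimization. arXiv:2601.20231.
- Shubert, B. O. (1972). A sequential method seeking the global maximum of a function. *SIAM Journal on Numerical Analysis* 9(3).
- Wang, Y., Balakrishnan, S., and Singh, A. (2018). Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.
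- Zhao, R. (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Fix $i,n\le T$. Let $I_s$ indicate that evaluation $s$ is one of the first $n$ made at site $i$. Since $I_s$ is determined before $\xi_s$ is drawn, Assumption 2.2 gives
$$
\mathbb E\exp\Bigl(\sum_{s\le T}I_s\bigl(\lambda\xi_s-\lambda^2\sigma^2/2\bigr)\Bigr)\le1 .
$$
Suppose these $n$ evaluations take place and their mean differs from $f(x_i)$ by more than $\beta_n$. Then for one of $\lambda=\pm\beta_n/\sigma^2$, the exponent exceeds $n\beta_n^2/(2\sigma^2)=\Lambda$. By Markov's inequality this has probability at most $2e^{-\Lambda}=\delta/T^2$. A union bound over $(i,n)$ finishes the proof. ∎

### A.2 Proof of Theorem 4.2

For every $x$ and $i$, validity and Lipschitz continuity give
$$
f(x)\ \le\ \hat\mu_i+r_i+L\|x-x_i\|\ \le\ f(x)+2r_i+2L\|x-x_i\|.
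$$
The left inequality gives $f\le U$. Validity also gives $\ell\le f^*$, so $x^*\in A$. For $x\in A$, the right inequality at the nearest site in $S$ gives $\ell\le U(x)\le f(x)+2(\beta+L\eta)$. Hence $\Delta(x)\le2(\beta+L\eta)+\gamma$, and Assumption 2.3 gives (1). ∎

### A.3 Proof of Lemma 4.4

The proposal $z$ maximizes the score over $A$. So for every $x\in A$ and every site $x_i$,
$$
U(x)+Lh(x)\ \le\ U(z)+Lh(z)\ \le\ \hat\mu_i+\beta_t+2L\|z-x_i\|. \tag{3}
$$
By Theorem 4.2 we may take $x=x^*$, and the left side is then at least $f^*$.

*(a) Rejection.* At the site nearest to $z$, the right side of (3) is at most $\hat\mu_i+3\beta_t\le\ell+4\beta_t$. Taking $x=x^*$ gives $\gamma\le4\beta_t$. Since $U\ge\ell$ on $A$, we also get $Lh\le4\beta_t$ on $A$. Theorem 4.2, with $S$ the set of all sites, now gives $\Delta\le14\beta_t$ on $A_t$. Finally, $f(\hat x_t)\ge\max_i\hat\mu_i-\beta_t=\ell$, so $\Delta(\hat x_t)\le\gamma\le4\beta_t$.

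*(b) Acceptance.* Every existing site has $\beta_t<L\|z-x_i\|$. Taking $x=x^*$ in (3) and using $\hat\mu_i\le f(x_i)+\beta_t$ gives
$$
\Delta(x_i)\le2\beta_t+2L\|z-x_i\|\le4L\|z-x_i\|.
$$
Lipschitz continuity then gives $\Delta(z)\le5L\|z-x_i\|$. Thus each pair of sites satisfies (2), in both orders, when the later one is accepted. It continues to do so because $\beta_t$ decreases. ∎

### A.4 Proof of Lemma 4.5

Put $u_i=\max\{\beta,\Delta(x_i)/5\}\le LD$, and relabel so that $u_1\le\dots\le u_N$. Shrink $(0,1)^d$ towards $x_i$ by the factor $u_i/(2LD)$. This gives a cube $Q_i\subseteq\mathcal X$ of volume $v_i=(u_i/(2LD))^d$, whose points are at distance less than $u_i/(2L)$ from $x_i$. By (2) the cubes are disjoint, and by Lipschitz continuity $\Delta\le6u_i$ on $Q_i$.

The first $k$ cubes therefore lie in $\{\Delta\le6u_k\}$. Assumption 2.3 and $u_k\ge\beta$ give
$$
V_k:=v_1+\dots+v_k\ \le\ C(6u_k)^{d-\alpha}\ \le\ Mv_k,\qquad M:=C(12LD)^d\beta^{-\alpha}.
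$$
Since $V_N\le1$ and $V_1\ge(\beta/(2LD))^d$,
$$
\frac{N-1}{M}\ \le\ \sum_{k=2}^N\frac{V_k-V_{k-1}}{V_k}\ \le\ \int_{V_1}^{V_N}\frac{\mathrm ds}{s}\ \le\ d\log\frac{2LD}{\beta}.
$$
This is the claimed bound. ∎

### A.5 Proof of Theorem 4.6

*Step 1: Parameters.* Let $t=\lceil392\sigma^2\Lambda/\varepsilon^2\rceil$. Since $\varepsilon\le\sigma$ and $\Lambda\ge\log2$, we have $t\le450\sigma^2\Lambda/\varepsilon^2$. Hence $\varepsilon/15\le\beta_t\le\varepsilon/14$. Using $\log T\le T/(4B)+\log(4B)$,
$$
t\,N(\varepsilon/15)\ \le\ B\Lambda\ \le\ T/2+B\log(32B^2/\delta)\ \le\ T.
$$

*Step 2: Round $t$ is completed.* Work on $\mathcal E$, where $A$ is never empty. By Lemmas 4.4(b) and 4.5, there are at most $N(\varepsilon/15)$ sites at any moment of the first $t$ rounds. These rounds request at most $t$ evaluations per site, hence at most $T$ in total. The output therefore comes from a round $t'\ge t$, for which $14\beta_{t'}\le\varepsilon$. Lemma 4.4(a) and Assumption 2.3 give the three conclusions.

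*Step 3: Order of the budget.* Shrinking $\mathcal X$ towards $x^*$ by the factor $\varepsilon/(LD)$ gives a subset of $\{\Delta\le\varepsilon\}$. So $1\le C(LD)^d\varepsilon^{-\alpha}$, which absorbs the additive $1$ in $N(\varepsilon/15)$. Thus $B=\tilde O(L^d\varepsilon^{-(2+\alpha)})$. ∎

## Appendix B: Counterexamples for the Printed Algorithm

Printed CGP draws $x_1$ uniformly and uses $r_i=\sigma\sqrt{2\log(2NT/\delta)/n_i}$, where $n_i$ counts the observations at $x_i$. In round $t$ it queries one maximizer of $U-Lh$ over $A$ and updates its statistics. It then gives $\lceil(r_i/\beta_t)^2\rceil$ more observations to each site in $A$ with $r_i>\beta_t$. It outputs a site of largest empirical mean. Since $\log(2NT/\delta)\ge\Lambda/2$,
$$
(r_i/\beta_t)^2\ge t/(2n_i). \tag{4}
$$

Parts (a) and (b) use zero noise, which is $1$-sub-Gaussian. They take $\alpha=d$ and $C=1$, for which Assumption 2.3 always holds. Both use the standard hidden-bump argument. If every run on $g$ visits at most half of a family of disjoint sets, then some fixed member is missed with probability at least $1/2$. On that event, changing $g$ inside that member leaves the run unchanged.

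### B.1 Proof of Proposition 4.8(a)

Let $t_0=\lceil(128\Lambda)^2\rceil$. Run the algorithm on $g(x)=x/2$, and condition on $x_1>3/4$, an event of probability $1/4$.

*Step 1: Radii.* By (4), a site lying in $A$ at the replication step of round $t$ leaves that step with $r_i\le\beta_t$, or with at least $n_i+t/(2n_i)\ge\sqrt t$ observations. In either case $r_i^2\le2\Lambda/\sqrt t$. Without noise, replication can only shrink $A$. So at the start of every round after $t_0$, all sites in $A$ have $r_i\le1/8$.

*Step 2: Confinement.* Suppose such a round queries $z\le1/4$ when $[0,1/4]$ already contains a site. The site $x_j$ nearest to $z$ then has $x_j\le1/2$. The rightmost site $x_k$ has $U(x_k)\ge g(x_k)\ge\ell$, so it lies in $A$, with score $U(x_k)$. As $U$ is $L$-Lipschitz,
$$
U(x_j)\ge U(z)-Lh(z)\ge U(x_k)\ge g(x_k)>3/8 .
$$
In particular $U(x_j)\ge\ell$, so $x_j\in A$. Step 1 then gives $U(x_j)\le g(x_j)+1/8\le3/8$, a contradiction. Hence $[0,1/4]$ never contains more than $t_0$ sites.

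*Step 3: Hidden bump.* Split $[0,1/4]$ into $2t_0$ equal intervals, each of length at least $2/L$. The interior of one of them, with centre $\theta$, is missed with conditional probability at least $1/2$. The function $f(x)=\max\{g(x),1-L|x-\theta|\}$ differs from $g$ only there. It has $f^*=1$, while on that event the output has value at most $1/2$. ∎

### B.2 Proof of Proposition 4.8(b)

Run the algorithm on $g=0$, where $A=\mathcal X$ at all times. The $k$-th site is opened in a round $t\ge k-1$. By (4), it has at least $(k-1)/2$ observations when that round ends. Summing over all sites but the last gives $(N-1)(N-2)/4\le T$, so $N\le2+2\sqrt T\le m^d/2$.

Split $\mathcal X$ into $m^d$ equal cubes. The interior of one of them, with centre $\theta$, is missed with probability at least $1/2$. On that event the regret for $f(x)=\max\{0,1/(2m)-\|x-\theta\|\}$ is $1/(2m)$. ∎

### B.3 Proof of Proposition 4.8(c)

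Take $f(x)=1-x$ on $[0,1]$, so that $L=C=1$ and $\alpha=0$. Use standard Gaussian noise and a large $T$. In round 1 the score is constant, and we break the tie by choosing $x_2=2/3$. We break later ties in favour of $x_1$.

Each new observation can move a running mean into any open interval. For large $T$, opening the second site changes $r_1$ by less than $0.01$. So with positive probability the data are always valid and, once both sites exist,
$$
x_1<0.01,\qquad \hat\mu_1-r_1>0.97,\qquad 0.96<\hat\mu_2+r_2<0.97 .
$$
On such a run $x_2\notin A$, and $x_1$ always maximizes the score. Only $x_1$ is sampled again, so eventually $\beta=r_1\le0.03$. Since $\gamma\le0.03$ and $\eta\le1/3$, the right side of (1) is below $0.76$. However, $A$ contains every $x$ with $|x-2/3|\ge0.04$, so $\mathrm{Vol}(A)\ge0.92$. ∎
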